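\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\Pb}{\bm\Phi_{\mathrm b}}
\newcommand{\Pe}{\bm\Phi_{\mathrm e}}
\newcommand{\wb}{\bm w_{\mathrm b}}
\newcommand{\we}{\bm w_{\mathrm e}}
\newcommand{\me}{m_{\mathrm e}}
\newcommand{\I}{\mathbb I}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}

\title{A Short Proof of the Low-Noise Secrecy Capacity of MIMOME Gaussian Channels with GMM Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a multiple-input multiple-output multiple-eavesdropper (MIMOME) channel on which Alice conveys one of $K$ symbols to Bob by sampling the corresponding class of a Gaussian mixture model (GMM). The eavesdropper Eve has fewer antennas than Bob, and Alice does not know Eve's channel matrix. Renna, Laurenti and Tomasin showed that the secrecy capacity of this system tends to $\log K$ as the noise vanishes. We give a short proof in which both links reduce to scalar Gaussian channels: Bob rounds one inner product, and a single null vector bounds what Eve can learn. No wiretap code is used, and one signaling scheme works for every eavesdropper matrix, with no exceptional set.
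\end{abstract}

\section{Introduction}

Physical layer secrecy exploits the difference between the channel from Alice to her intended receiver Bob and the channel to an eavesdropper Eve. Its limits were found by Wyner \cite{Wyner} and by Csisz\'ar and K\"orner \cite{CK}, and later for the multiple-input multiple-output multiple-eavesdropper (MIMOME) channel with known matrices \cite{KW}. When Eve's matrix is unknown, Alice can still transmit artificial noise \cite{GN}. If both she and Bob have more antennas than Eve, there are also wiretap codes that protect against all such matrices \cite{HY}.

Renna, Laurenti and Tomasin \cite{RLT14} encode the message in the class index of a Gaussian mixture model (GMM) with $K$ classes. Their main theorem says that the secrecy capacity tends to $\log K$ at low noise, and they reach this limit without wiretap coding. Their classes are supported on subspaces rotated by powers of a Cayley transform. The analysis of Bob's link invokes a theorem on compressive classification \cite{Reb}. That of Eve's link passes through a log-determinant entropy bound, Weyl's inequalities and a convergence theorem for differential entropy. It requires nonsingular class covariances at Eve, so the conclusion holds with probability one. A sequel \cite{RLT15}, which we know only from its abstract, obtains the same limit for continuously distributed eavesdropper channels and interprets the GMM as data-dependent artificial noise.

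In this paper we prove the theorem with a different mixture, which makes those tools unnecessary. Its ingredients have clear precedents. The closest is due to Mukherjee and Swindlehurst \cite[Sec.~III-A]{MS}. They send one weak data stream together with artificial noise that Bob's beamformer cancels, and note that Eve's signal-to-interference-plus-noise ratio vanishes at low noise if the interference she receives has full rank. Our signal can also be read as a real version of Shamir's secret sharing \cite{Shamir}. Versions with Gaussian polynomials appear in \cite{DC,SMA}, and \cite{SMA} bounds their leakage by the capacity of a Gaussian channel. Finally, perturbing by $(1,t,t^2,\ldots)$ is a classical way of avoiding degenerate cases \cite{Charnes}. Our contribution is to combine these ideas, with the following results:
\begin{enumerate}
\item we prove \cite[Theorem~1]{RLT14} from one linear identity and three textbook inequalities;
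\item we show that the leakage vanishes for every eavesdropper matrix, so that no condition on its rank, position or distribution has to be checked;
\item we show that the same identity also covers zero-mean classes, the kind used in \cite{RLT14}.
\end{enumerate}

Section~II fixes the model, and Section~III contains the proof. Section~IV evaluates the bounds at finite noise, and Section~V concludes.

Boldface letters are vectors and matrices, $\bm e_j$ is the $j$-th coordinate vector, and $\|\cdot\|$ is the Euclidean or operator norm. Entropy $\mathbb H$ and mutual information $\I$ are in bits, and logarithms are to base 2.

\section{System Model}

We use the model of \cite{RLT14}. Alice, Bob and Eve have $n$, $m$ and $\me$ antennas, with $1\le\me<m<n$. When Alice sends $\bm x\in\mathbb R^n$, Bob and Eve observe
\begin{equation}
\bm y=\Pb\bm x+\wb,\qquad \bm z=\Pe\bm x+\we,
\label{eq:model}
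\end{equation}
where $\wb,\we\sim\mathcal N(\bm 0,\sigma^2\bm I)$ are independent of all that Alice generates. The input must satisfy $\mathbb E\|\bm x\|^2\le P$ for a given $P>0$.

Both matrices are static. All parties know $\Pb\in\mathbb R^{m\times n}$, while only Eve knows $\Pe\in\mathbb R^{\me\times n}$. We take $\Pb$ to have rank $m$. Nondegeneracy of $\Pb$ is implicit in \cite{RLT14}, since without it Bob's extra antennas need not give him any advantage. Nothing is assumed about $\Pe$.

\subsection{Transmission Technique}

A GMM scheme consists of public probabilities $p_k$, means $\bm\mu_k$ and positive semidefinite covariances $\bm\Sigma_k$, for $k=1,\ldots,K$. The symbol $c$ equals $k$ with probability $p_k$, and at each channel use Alice sends a fresh sample $\bm x\sim\mathcal N(\bm\mu_c,\bm\Sigma_c)$. As in \cite{RLT14}, we require the classes to have distinct affine supports, and the largest covariance rank $s_{\max}$ to satisfy
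\begin{equation}
\me\le s_{\max}<m.
\label{eq:rank}
\end{equation}

\subsection{Problem Statement}

The quantity of interest is the limit as $\sigma^2\to0$ of the secrecy capacity
\begin{equation}
C_{\mathrm s}=\sup\,\bigl[\I(\bm y;U)-\I(\bm z;U)\bigr],
\label{eq:Cs}
\end{equation}
where the supremum runs over admissible GMM schemes and Markov chains $U\to c\to(\bm y,\bm z)$ \cite{CK,RLT14}. Mutual informations are computed for a fixed $\Pe$, but the limit has to be attained by schemes that do not depend on $\Pe$.

The proof of the main theorem uses only the following facts \cite{CT}.
\begin{itemize}
\item \emph{Data processing:} if $A\to B\to C$ is a Markov chain, then $\I(A;C)\le\min\{\I(A;B),\I(B;C)\}$.
\item \emph{Fano's inequality:} if a function of $\bm y$ differs from $c$ with probability $q$, then $\mathbb H(c|\bm y)\le h_2(q)+q\log K$, where $h_2$ is the binary entropy.
\item \emph{Scalar Gaussian bound:} if $N\sim\mathcal N(0,1)$ is independent of $X$, then $\I(X+N;X)\le\frac12\log(1+\var X)$.
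\end{itemize}

\section{Low-noise regime}

Fix a matrix $\bm R$ with $\Pb\bm R=\bm I$. For $0<t\le1$, let
\begin{equation}
\bm a=(1,t,\ldots,t^{m-1})\T,\qquad \bm Q=\bm I-\bm e_1\bm a\T .
\end{equation}
Since $\bm a\T\bm e_1=1$, we have $\bm a\T\bm Q=\bm 0$. Alice draws $\bm g\sim\mathcal N(\bm 0,\bm I_m)$ independently of $c$ and sends
\begin{equation}
\bm x=\gamma\bm R\,(\bm Q\bm g+t^m c\,\bm e_1),\qquad
\gamma=\frac{\sqrt P}{\|\bm R\|\sqrt{2m+K^2}} .
\label{eq:x}
\end{equation}
In words, the vector in parentheses lists the coefficients of a random polynomial whose value at $t$ is $t^mc$.

This is an admissible GMM scheme. Indeed,
\begin{equation}
\bm Q\bm g=\Bigl(-\sum_{j=2}^m t^{j-1}g_j,\ g_2,\ \ldots,\ g_m\Bigr)\T,
\label{eq:Qg}
\end{equation}
so each class is Gaussian of rank $m-1$ and has power at most $\gamma^2\|\bm R\|^2(2m+K^2)=P$. The supports are disjoint because $\bm a\T\Pb\bm x=\gamma t^mc$.

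The next lemma shows that, to Eve, the symbol is only a shift of the Gaussian vector $\bm g$.

\begin{lemma}
\label{lem}
Let $\bm v$ be a unit vector with $\Pe\bm R\bm v=\bm 0$ and $\bm a\T\bm v\ne0$, and put $\delta=t^m/(\bm a\T\bm v)$. Then, for every $\sigma$ and every distribution of $c$,
\begin{equation}
\I(\bm z;c)\le\tfrac12\log(1+\delta^2\var c).
\label{eq:leak}
\end{equation}
\end{lemma}

\begin{IEEEproof}
From $\bm Q\bm v=\bm v-(\bm a\T\bm v)\bm e_1$ we get
\begin{equation}
\bm Q\bm g+t^mc\,\bm e_1=\bm Q(\bm g-\delta c\,\bm v)+\delta c\,\bm v .
\label{eq:id}
\end{equation}
The matrix $\Pe\bm R$ annihilates the last term, so
\[
\bm z=\gamma\Pe\bm R\bm Q\,(\bm g-\delta c\,\bm v)+\we .
\]
The component of $\bm g-\delta c\,\bm v$ orthogonal to $\bm v$ is independent of the pair $(c,\bm v\T\bm g)$. Data processing therefore gives
\[
\I(\bm z;c)\le\I(\bm g-\delta c\,\bm v;c)=\I(\bm v\T\bm g-\delta c;c).
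\]
As $\bm v\T\bm g\sim\mathcal N(0,1)$, the scalar Gaussian bound yields (\ref{eq:leak}).
\end{IEEEproof}

\begin{theorem}
\label{thm}
For the channel (\ref{eq:model}) with $K$-class GMM signals,
\begin{equation}
\lim_{\sigma^2\to0}C_{\mathrm s}=\log K .
\end{equation}
More precisely, use (\ref{eq:x}) with $c$ uniform and $t=\sigma^{1/(m+1)}$. Then, as $\sigma\to0$, we have $\I(\bm y;c)\to\log K$, and $\I(\bm z;c)\to0$ for every $\Pe\in\mathbb R^{\me\times n}$.
\end{theorem}

\begin{IEEEproof}
For the converse, $\I(\bm y;U)\le\I(\bm y;c)\le\log K$. For achievability we take $U=c$, so it suffices to prove the last two limits.

Bob computes
\begin{equation}
\frac{\bm a\T\bm y}{\gamma t^m}=c+\frac{\bm a\T\wb}{\gamma t^m}
\label{eq:bob}
\end{equation}
and rounds it to the nearest symbol. The noise term has variance at most $m\sigma^2/(\gamma^2t^{2m})=mt^2/\gamma^2\to0$. Hence his error probability vanishes, and $\I(\bm y;c)\to\log K$ by Fano's inequality.

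As for Eve, the matrix $\Pe\bm R$ has more columns than rows, so we can fix a unit null vector $\bm v$, independent of $t$. If $v_j$ is its first nonzero entry, then $\bm a\T\bm v=v_jt^{j-1}(1+O(t))$. Thus $\bm a\T\bm v\neq0$ for small $t>0$, and $\delta=O(t^{m-j+1})=O(t)$. Lemma~\ref{lem} gives $\I(\bm z;c)=O(t^2)\to0$.
\end{IEEEproof}

This completes the proof of \cite[Theorem~1]{RLT14}. The other forms in which that result can be stated follow at once.

\emph{Random channels.} Let $\Pe$ be random, with any distribution. The leakage is at most $\log K$ and tends to zero pointwise. Hence its mean tends to zero, as does the probability that it exceeds any positive threshold. The limit $\log K$ is thus attained on average and with vanishing outage probability. As in \cite{RLT14}, uniformity in $\Pe$ is not claimed.

\emph{Order of limits.} For fixed $t$, the noise in (\ref{eq:bob}) vanishes with $\sigma$, while (\ref{eq:leak}) does not involve $\sigma$. We may therefore let $\sigma\to0$ first and $t\to0$ afterwards, which is the order used in \cite{RLT14}.

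\emph{Coding.} Given $\Pe$, the channel from $c$ to $\bm z$ is memoryless. By Lemma~\ref{lem}, any code leaks at most $\frac12\log(1+\delta^2K^2)$ bits per channel use, so an ordinary error correcting code suffices.

\emph{Ranks.} Any prescribed value of $s_{\max}$ in (\ref{eq:rank}) is obtained by using only $s_{\max}+1$ of Bob's antennas. For the same reason, the limit $\log K$ needs only $\me+1$ independent rows in $\Pb$.

The mixture in \cite{RLT14} has zero means. Theorem~\ref{thm} does not ask for this, but it can be arranged by multiplying the symbol by $g_m$.

\begin{proposition}
\label{prop}
Theorem~\ref{thm} remains true when (\ref{eq:x}) is replaced by the zero-mean scheme
\begin{equation}
\bm x=\gamma\bm R\,(\bm Q\bm g+t^mc\,g_m\bm e_1).
\label{eq:x0}
\end{equation}
\end{proposition}

\begin{IEEEproof}
By (\ref{eq:Qg}), each class is a zero-mean Gaussian of rank $m-1$. The coefficient of $g_m$ in the first entry of the vector in parentheses is $t^mc-t^{m-1}$. Its modulus is at most $K$, so the power bound is unchanged. Class $k$ is supported on the image under $\bm R$ of the hyperplane orthogonal to $\bm a-t^mk\,\bm e_m$, and these hyperplanes are distinct.

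At Bob, $\bm a\T\bm y/t^m\to\gamma c\,g_m$ and $y_m\to\gamma g_m$ in probability. Since $g_m\ne0$ almost surely, their ratio tends to $c$ in probability. Rounding and Fano's inequality give $\I(\bm y;c)\to\log K$.

At Eve, take $\bm v$ and $\delta$ as in the proof of Theorem~\ref{thm}, and apply (\ref{eq:id}) with $c\,g_m$ in place of $c$. This gives $\bm z=\gamma\Pe\bm R\bm Q\bm B_c\bm g+\we$, where $\bm B_k=\bm I-\delta k\,\bm v\bm e_m\T\to\bm I$. Mutual information is at most the average relative entropy $D$ of the conditional output laws from any fixed law \cite{CT}. Hence, for small $t$,
\begin{align*}
\I(\bm z;c)&\le\I(\bm B_c\bm g;c)\\
&\le\max_k D\bigl(\mathcal N(\bm 0,\bm B_k\bm B_k\T)\,\big\|\,\mathcal N(\bm 0,\bm I)\bigr)\\
&=\max_k\Bigl[\tfrac{\log e}{2}\bigl(\tr(\bm B_k\bm B_k\T)-m\bigr)-\log|\det\bm B_k|\Bigr],
\end{align*}
which tends to zero.
\end{IEEEproof}

Unlike (\ref{eq:x}) and (\ref{eq:x0}), the mixture of \cite{RLT14} does have exceptional channels. Its $k$-th class spreads the power $P$ evenly over the first $m-1$ columns of $\bm W^k$. Here $\bm W=(\bm I-\bm A)(\bm I+\bm A)^{-1}$, and $\bm A$ is skew-symmetric with every entry below the diagonal equal to $\epsilon$. Take $\Pe=\bm e_n\T$. Since $\bm W^k=\bm I-2k\bm A+O(\epsilon^2)$, Eve's noiseless observation has variance $4Pk^2\epsilon^2+O(\epsilon^3)$ in class $k$. After division by $2\epsilon\sqrt P$, its law tends to $\mathcal N(0,k^2)$. For $K\ge2$, the leakage therefore does not vanish with $\epsilon$.

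\section{Numerical results}

The bounds above can be evaluated without simulation. As in \cite{RLT14}, let $n=10$, $m=6$ and $\me=4$, let $\Pb$ have orthonormal rows, and let $\Pe$ have independent standard Gaussian entries. We take $K=2$ equiprobable symbols and $\bm R=\Pb\T$, so that $\gamma=\sqrt P/4$, and we write $\rho=t^m/\|\bm a\|$.

By (\ref{eq:bob}), Bob's error probability is the standard Gaussian tail at $\rho\sqrt P/(8\sigma)$. We choose $t$ so that $\rho^2P/\sigma^2=10^3$, which keeps this probability below $4\cdot10^{-5}$.

The null space of $\Pe\bm R$ is a uniformly distributed plane in $\mathbb R^6$. Let $\bm v$ be the normalized projection of $\bm a$ on this plane. Then $\beta=(\bm a\T\bm v)^2/\|\bm a\|^2$ has the $\mathrm{Beta}(1,2)$ law, so $\beta\ge0.05$ with probability $0.95^2>0.9$. On that event, Lemma~\ref{lem} gives $\I(\bm z;c)\le\frac12\log(1+5\rho^2)$. For $P/\sigma^2=50$, $60$ and $70$\,dB, the leakage is then below $3.6\cdot10^{-2}$, $3.6\cdot10^{-3}$ and $3.7\cdot10^{-4}$ bits, respectively. We have not optimized the scheme for finite noise.

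\section{Conclusions}

We have given an elementary proof that $K$-class GMM signaling over a MIMOME channel has low-noise secrecy capacity $\log K$ when Bob has more antennas than Eve. The argument separates three scales. Bob's noise has size $t^{m+1}$, the symbols are spaced by $t^m$, and Eve sees them through Gaussian noise of size at least a constant times $t^{m-1}$. Her matrix affects only that constant, which is why one scheme serves for all eavesdropper channels.

\end{document}
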